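\documentclass[a4paper,11pt]{article}
\usepackage[left=3cm,top=3cm,right=3cm,bottom=4cm]{geometry}
\usepackage{amsthm,amsmath,amssymb,enumerate}
\usepackage[numbers]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\bE}{\bar{\mathbb{E}}}
\newcommand{\bp}{\bar{\mathbb{P}}}
\newcommand{\bL}{\bar{\Lambda}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\SL}{\mathrm{SL}}
\newcommand{\AP}{\mathrm{AP}}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\title{Poisson Approximation of a Call Center with Redials\\ and Reconnects, Uniformly in Its Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Call centers with redials and reconnects are usually evaluated as if their total arrival stream were Poisson. We bound the resulting error when the Poisson rate is chosen self-consistently. The center starts empty, and the fresh arrival rate may vary within a fixed factor of its maximum $\lambda_1$. The constants do not depend on the number of agents, the load or the staffing schedule. We first allow arbitrary patience times, service times with finite variance, and return delays whose densities have total variation $\kappa$. Over horizons of order $1/\kappa$, the arrivals in a window of length $L$ have relative entropy $O(\kappa L)$ with respect to the Poisson process, and the abandonment percentage has error $O(\sqrt{\kappa/\lambda_1})$. We then take exponential service and patience times, and return delays of order $1/\varepsilon$ that satisfy a polynomial tail bound. In this case the time-varying Erlang A model gives the queue length distribution and the service level with error $O(\varepsilon)$, uniformly over all time. An example shows that no choice of Poisson rate improves this order for the queue length distribution. A second example shows that a rate taken from the fluid limit can leave an error that does not vanish with $\varepsilon$.
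\end{abstract}

\section{Introduction}
A caller who hangs up while waiting often tries again (a redial), and a caller who has spoken to an agent often calls back (a reconnect). The arrival stream of a call center therefore depends on its past performance, and is not Poisson. Staffing formulas such as Erlang A nevertheless take a Poisson stream as input. Ding, Remerova, van der Mei and Zwart \cite{DRMZ} study a Markovian model with both kinds of return and propose a procedure in two steps. They compute the total arrival rate from a fluid limit, and then evaluate the service level (SL) and the abandonment percentage (AP) as though arrivals were Poisson with that rate. They prove the fluid limit. The second step, which produces the numbers used for staffing, is supported by simulation.

Treating returns as Poisson is an old device. Cohen \cite{Cohen} shows that a stationary Markovian loss system with retrials tends, as the retrial rate vanishes, to an Erlang B system whose arrival rate solves a fixed-point equation. The work closest to ours is that of Pek\"oz and Joglekar \cite{PJ}. They prove that the feedback flow in a finite-buffer queue with general service times becomes Poisson as the feedback delay is scaled up. Both results are limit theorems for a system of fixed size. Barbour and Brown \cite{BB} give Poisson error bounds for flows in open migration processes in equilibrium. For large systems, Avram, Janssen and van Leeuwaarden \cite{AJL} and Janssen and van Leeuwaarden \cite{JL} first adopt the Poisson description of slow retrials and then let the number of servers grow.

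Another line of work lets the system grow while the return delays stay fixed, and obtains fluid or diffusion approximations. See \cite{MMR,MMRSR,KG} for Markovian retrials, \cite{Kang,LW} for more general distributions, and \cite{DPZ} for a recent application of the model of \cite{DRMZ}. We know of no result in either line that bounds the error of the Poisson replacement uniformly in the size of the center.

A law of large numbers cannot supply such a bound. If the arrival rate is of order $n$ and the load is near one, an error of order $\sqrt n$ in the rate changes the delay probability by a constant. Nor can quick returns be neglected: however slow returns are, the number of callers who make two attempts in a short period grows linearly in $n$.

The question we address is therefore: ``Is there a Poisson model whose error is small for slow returns, however large the center is and however it is staffed?'' We use the rate that equals the fresh rate plus the mean return rate generated by the Poisson model itself. This is a time-varying form of Cohen's equation. We obtain three answers, for a center that starts empty and whose fresh rate varies within a fixed factor.
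\begin{enumerate}
\item Theorem~\ref{th:general} allows arbitrary patience times, service times with finite variance, and delay densities of bounded variation. Over a bounded number of return times, the arrival process is close in total variation to the Poisson process on windows that are short compared with a return time. Its relative entropy over the whole horizon is bounded independently of size. The theorem also bounds the error in the AP.
\item Theorem~\ref{th:erlang} treats exponential service and patience times, with return delays of order $1/\varepsilon$ under a tail condition. The errors in the queue length distribution and in the SL are $O(\varepsilon)$, uniformly in size, staffing and time.
\item Propositions~\ref{pr:sharp} and~\ref{pr:fluid} show by example that the order $\varepsilon$ is optimal for the queue length distribution, and that the fluid rate cannot replace the self-consistent rate.
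\end{enumerate}

The difficulty with general service times is that queues with abandonment lack the usual sample-path monotonicity; see the discussion in \cite{GML}. Lemma~\ref{le:absence} gives a substitute. It bounds the expected effect of an agent's temporary absence on all later exits, whatever the arrivals and the staffing are.

Section~\ref{sec:model} sets up the model. Section~\ref{sec:approx} defines the approximation and states the bounds, and Section~\ref{sec:sharp} gives the two examples. Proofs are collected in the appendices.

\section{Model description}\label{sec:model}
The center is empty at time $0$. Fresh calls form a Poisson process of rate $\lambda(t)$, where $0<\lambda_0\le\lambda(t)\le\lambda_1$. The number of agents $s(t)\in\{0,1,\dots\}$ is deterministic and right-continuous, with finitely many jumps in bounded intervals. No relation between $s$ and $\lambda$ is assumed. Service is first-come first-served.

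An \emph{exit} is an abandonment or a service completion. An abandonment is followed by a redial with probability $p$, and a completion by a reconnect with probability $q$. We assume
\[
r:=\max\{p,q\}<1 .
\]
The time from an exit to the return, which is infinite if there is no return, has a bounded density $f_{RD}$ or $f_{RC}$ on $[0,\infty)$, of total mass $p$ or $q$ respectively. Given the type of exit, this time is drawn independently of everything else. Both densities are set to zero on $(-\infty,0)$. In \cite{DRMZ}, $f_{RD}(x)=p\delta_{RD}e^{-\delta_{RD}x}$ and $f_{RC}(x)=q\delta_{RC}e^{-\delta_{RC}x}$. A returning caller is treated as a new call.

We call the queue together with the agents the \emph{station}, and consider two versions.

\medskip\noindent\emph{General station.} Each call is marked with a patience time $\Psi\in[0,\infty]$ and a service time $B\in(0,\infty)$. The marks are i.i.d., $\Psi$ and $B$ are independent, and
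\[
m:=\E B^2/(\E B)^2<\infty .
\]
The first waiting call enters service whenever fewer than $s(t)$ calls are in service. Services are never interrupted. A call that can enter service at the instant its patience expires does so.

\medskip\noindent\emph{Erlang A station.} This is the station of \cite{DRMZ}. With $Z(t)$ calls present, completions occur at rate $\mu\min\{s(t),Z(t)\}$ and abandonments at rate $\theta(Z(t)-s(t))^+$, where $\mu,\theta>0$. When $s$ drops, the most recent calls in service go back to the head of the queue if necessary.

\medskip
Let $N(t)$, $D_a(t)$ and $D_s(t)$ count the arrivals, abandonments and completions in $[0,t]$. For the $j$th exit, let $e_j$ be its time, $f_j\in\{f_{RD},f_{RC}\}$ its return density and $\Gamma_j$ its return delay. Put $F_j(x)=1-\int_0^xf_j\ge1-r$.

The history at time $t$ records the arrivals and exits so far, and which arrivals were returns of which exits. For the general station it also records the marks of these arrivals. It does not reveal whether a caller who has left intends to return. With respect to this history, $N$ has the stochastic intensity
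\begin{equation}\label{eq:Lambda}
\Lambda(t)=\lambda(t)+\sum_{j:\ e_j\le t<e_j+\Gamma_j}\frac{f_j(t-e_j)}{F_j(t-e_j)} .
\end{equation}

For $t>0$ we define $\AP(t)=\E D_a(t)/\E N(t)$. For the Erlang A station, let $\psi_t(x)$ be the probability that a call which arrives at time $t$ and finds $x$ calls present is answered within a given target time. The service level of calls arriving at time $t$ is
\[
\SL(t)=\E\big[\Lambda(t)\psi_t(Z(t))\big]\big/\E\Lambda(t).
\]

\section{Poisson approximations}\label{sec:approx}
\subsection{Self-consistent arrival rate}
Let $\ell\ge0$ be a deterministic, locally bounded function. The \emph{Poisson model with rate $\ell$} is the same station, started empty and fed by a Poisson process of rate $\ell$, with no returns. We write $\E^\ell$ for its expectations. In either model, set
\begin{equation}\label{eq:J}
J(t)=\int_{[0,t]}f_{RD}(t-u)\,dD_a(u)+\int_{[0,t]}f_{RC}(t-u)\,dD_s(u).
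\end{equation}

\begin{definition}
A locally bounded function $\bL\ge0$ is a self-consistent rate if
\begin{equation}\label{eq:fixed}
\bL(t)=\lambda(t)+\E^{\bL}J(t),\qquad t\ge0 .
\end{equation}
\end{definition}

A bar, as in $\bE$, $\bp$, $\bar Z$, $\overline{\SL}$ and $\overline{\AP}$, refers to the Poisson model with this rate. For the model of \cite{DRMZ}, Equation \eqref{eq:fixed} says that $\bL=\lambda+\delta_{RD}z_{RD}+\delta_{RC}z_{RC}$, where $z_{RD}(0)=z_{RC}(0)=0$ and
\[
z_{RD}'=p\theta\,\bE(Z-s)^+-\delta_{RD}z_{RD},\qquad
z_{RC}'=q\mu\,\bE\min\{s,Z\}-\delta_{RC}z_{RC}.
\]
These equations are solved together with the forward equations of a single birth--death process. They differ from the fluid equations in that the expectation stays outside the nonlinear functions. Ko and Gautam \cite{KG} make a related adjustment with Gaussian expectations.

\subsection{Approximation for general distributions}
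The rule that defines the general station still makes sense if $s$ is replaced by any integer-valued right-continuous step function $c$, possibly negative. We call $c$ a \emph{capacity}. For independent copies $B_1,B_2,\dots$ of $B$ and $v>0$, let
\[
U(v)=\E\min\{k:B_1+\dots+B_k\ge v\}.
\]
The next lemma says that an absent agent costs no more calls, in expectation, than that agent could have started.

\begin{lemma}\label{le:absence}
Feed the general station with finitely many calls that have deterministic distinct arrival times, deterministic patience times and i.i.d.\ service times. Let $D_s,D_a$ be the exit counts under a capacity $c$, and $D_s',D_a'$ those under $c-\one_{[x,x+v)}$. Then for all $t$,
\[
0\le\E D_s(t)-\E D_s'(t)\le U(v),\qquad 0\le\E D_a'(t)-\E D_a(t)\le U(v).
\]
\end{lemma}
\begin{proof}
The proof is in Appendix A.2.
\end{proof}

Suppose that $f_{RD}$ and $f_{RC}$ are right-continuous and of bounded variation, and let $\kappa$ be the sum of their total variations on $\mathbb R$. For exponential delays, $\kappa=2(p\delta_{RD}+q\delta_{RC})$. Stretching all delays by a factor divides $\kappa$ by that factor, so $1/\kappa$ is the time scale of returns. We write $\|X\|=(\E X^2)^{1/2}$.

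\begin{theorem}\label{th:general}
Consider the general station with $\kappa<\infty$. There is exactly one self-consistent rate. Fix $T>0$ and put
\[
C_0=\frac{3m}{1-r}\,\sqrt{\kappa T}\;e^{2m\kappa T}.
\]
The following hold for every staffing function and every patience distribution.
\begin{enumerate}[(i)]
\item $\|\Lambda(t)-\bL(t)\|\le C_0\sqrt{\kappa\lambda_1}$ for $t\le T$.
\item Let $(t,t+L]\subset[0,T]$, and let $P$ and $\bar P$ be the laws of the marked arrivals in this window in the call center and in the Poisson model. Their relative entropy and total variation distance satisfy
\[
H(P\,|\,\bar P)\le C_0^2\,\frac{\lambda_1}{\lambda_0}\,\kappa L,\qquad
\dtv(P,\bar P)\le C_0\sqrt{\frac{\lambda_1}{2\lambda_0}\,\kappa L}.
\]
\item $|\AP(T)-\overline{\AP}(T)|\le3mC_0\sqrt{\kappa\lambda_1}/\lambda_0$.
\item If the event $A$ is determined by the marked arrivals in $[0,T]$ and $0<\bp(A)<1$, then
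\[
\p(A)\le\frac{\log2+C_0^2\,\kappa T\lambda_1/\lambda_0}{\log(1/\bp(A))}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
The proof is in Appendix A.3.
\end{proof}

Keep $m$, $r$, $\kappa T$ and $\lambda_1/\lambda_0$ bounded. By (i), the error in the arrival rate is a fraction $O(\sqrt\kappa)$ of $\sqrt{\lambda_1}$, the scale of square-root safety staffing. The bounds in (ii) and (iv) do not involve the size at all. In (iv), $A$ may be the event that a daily SL target is missed. Thus a miss probability that tends to zero in the Poisson model also tends to zero in the call center, even if returns are not slow.

The theorem has two limitations. Its constant grows exponentially in $\kappa T$, and it does not give the SL at a specified time. We remove both for the Erlang A station.

\subsection{Erlang A approximation}
Choose the time unit so that $\min\{\mu,\theta\}=1$. Assume that, for some $b>0$ and $0<\varepsilon\le1$,
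\begin{equation}\label{eq:tail}
f_{RD}(x),\ f_{RC}(x)\le b\,\varepsilon\,(1+\varepsilon x)^{-4},\qquad x\ge0 .
\end{equation}
For exponential delays one can take $\varepsilon=\min\{\delta_{RD},\delta_{RC}\}$, provided this is at most $1$, and $b=13\max\{\delta_{RD},\delta_{RC}\}/\varepsilon$. Lognormal delays of fixed shape and scale $1/\varepsilon$ also satisfy \eqref{eq:tail}.

\begin{theorem}\label{th:erlang}
Consider the Erlang A station with $\min\{\mu,\theta\}=1$ and $\lambda_0\ge1$, and assume \eqref{eq:tail}. There is exactly one self-consistent rate. There is a constant $C$, depending only on $b$, $r$, $\max\{\mu,\theta\}$ and $\lambda_1/\lambda_0$, such that for every staffing function and all $t>0$:
\begin{enumerate}[(i)]
\item $\|\Lambda(t)-\bL(t)\|\le C\sqrt{\varepsilon\lambda_1}$ and $|\E\Lambda(t)-\bL(t)|\le C\varepsilon\sqrt{\lambda_1}$;
\item $\dtv\big(Z(t),\bar Z(t)\big)\le C\varepsilon$;
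\item $|\SL(t)-\overline{\SL}(t)|\le C\varepsilon$ for every target time, and $|\AP(t)-\overline{\AP}(t)|\le C\varepsilon/\sqrt{\lambda_1}$.
\end{enumerate}
\end{theorem}
\begin{proof}
The proof is in Appendix A.4.
\end{proof}

Since $C$ does not depend on $s(\cdot)$, the bound survives optimization over schedules. For any cost function and any set of allowed schedules, the minimal cost of keeping $\SL(t)\ge\gamma$ lies between the minimal costs of keeping $\overline{\SL}(t)\ge\gamma-C\varepsilon$ and $\overline{\SL}(t)\ge\gamma+C\varepsilon$. Note that the theorem concerns the time-varying Erlang A queue. It does not justify applying the stationary formula separately at each instant.

\subsection{Model under stationarity}
Let $\lambda$ and $s$ be constant. Write $\pi_\ell$ for the stationary law of the Erlang A queue with constant arrival rate $\ell$, and $\alpha(\ell)$ for its stationary abandonment rate.

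\begin{corollary}\label{co:stat}
Under the assumptions of Theorem~\ref{th:erlang}, with $\lambda$ and $s$ constant, the equation
\begin{equation}\label{eq:cohen}
\Lambda^*=\lambda+p\,\alpha(\Lambda^*)+q\,\big(\Lambda^*-\alpha(\Lambda^*)\big)
\end{equation}
has a unique solution. Moreover, $\bL(t)\to\Lambda^*$ and $\limsup_{t\to\infty}\dtv(Z(t),\pi_{\Lambda^*})\le C\varepsilon$.
\end{corollary}
\begin{proof}
The proof is in Appendix A.5.
\end{proof}

So the analogue of Cohen's limit theorem holds with a rate that is uniform in the number of agents and the load.

\section{Sharpness of the approximation}\label{sec:sharp}
Both examples below are instances of the model of \cite{DRMZ} with $\mu=\theta=1$. The first shows that Theorem~\ref{th:erlang}(ii) has the best possible order, even if the Poisson rate may be chosen freely.

\begin{proposition}\label{pr:sharp}
Let $p=1/2$, $q=0$, $\delta_{RD}=\varepsilon\in(0,1]$, $s=n$ and $\lambda=2n$. Let $Z^\ell$ be the number of calls present in the Poisson model with rate function $\ell$. For all sufficiently large $t$,
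\[
\liminf_{n\to\infty}\ \inf_\ell\ \dtv\big(Z(t),Z^\ell(t)\big)\ge\varepsilon/40 .
\]
\end{proposition}

The second example shows that the choice of rate matters. Let $\Phi$ and $\phi$ be the standard normal distribution function and density, and put $G(y)=y\Phi(y)+\phi(y)$.

\begin{proposition}\label{pr:fluid}
Let $p\ne q$, $s=n$ and $\lambda=(1-q)n$, and let the delays be exponential and satisfy \eqref{eq:tail}. The equation $(1-q)y=(p-q)G(y)$ has a unique root $y^*$, which is not zero, and
\[
\limsup_{n\to\infty}\ \limsup_{t\to\infty}\ \big|\p(Z(t)\ge n)-\Phi(y^*)\big|\le C\varepsilon .
\]
The stationary fluid model of \cite{DRMZ} has total arrival rate $n$. With that rate, the Erlang A probability that all agents are busy tends to $1/2$ as $n\to\infty$.
\end{proposition}
\begin{proof}
Both propositions are proved in Appendix A.5.
\end{proof}

For the values $p=0.5$ and $q=0.1$ used in \cite{DRMZ}, $y^*\approx0.234$ and $\Phi(y^*)\approx0.59$. In a large center with slow returns, the fluid rate then understates the probability that all agents are busy by about nine percentage points. The simulations in \cite{DRMZ} near critical load, which use $\theta=2\mu$, also find the fluid-based procedure optimistic.

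\section{Conclusion}
We have bounded the error made by treating redials and reconnects as Poisson arrivals, with constants that do not depend on the size or the staffing of the center. The rate has to be self-consistent, since the fluid rate is too coarse at critical load. For general service and patience times the bounds cover the arrival process and the AP over a bounded number of return times. For exponential service and patience times they hold for all time, include the SL, and have the optimal order for the queue length distribution. We have not tried to optimize the constants.

Two questions remain open. First, one would like a time-uniform bound on the SL for general service times. Lemma~\ref{le:absence} shows that the effect of one call stays bounded, but our argument would also need this effect to settle at a rate independent of size. Second, return probabilities may depend on the waiting time experienced. One extra call then affects the decisions of many callers, and our proofs do not cover this case.

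\section*{Appendices}
\subsection*{Appendix A.1: Notations}
This appendix applies to both stations. Write $I(t)=\Lambda(t)-\lambda(t)$ and $\Delta(t)=\Lambda(t)-\bL(t)$. By \eqref{eq:fixed},
\begin{equation}\label{eq:split}
\Delta(t)=\big(I(t)-J(t)\big)+\big(J(t)-\bE J(t)\big).
\end{equation}
Each attempt is followed by another with conditional probability at most $r$. Hence $N(t)$ is dominated by a compound Poisson variable with geometric summands. It has all moments, and
\begin{equation}\label{eq:EN}
\E N(t)\le\lambda_1t/(1-r).
\end{equation}
Let $f_{\max}$ be the supremum of the two densities. Then $J(t)\le f_{\max}N(t)$ and $I(t)\le f_{\max}N(t)/(1-r)$. These bounds give the local integrability needed below.

Let $M_j$ be the indicator that exit $j$ has returned, minus the integral of its intensity in \eqref{eq:Lambda}. For $t\ge e_j$,
\[
\frac{\one\{\Gamma_j>t-e_j\}}{F_j(t-e_j)}=1-\int_{(e_j,t]}\frac{dM_j(u)}{F_j(u-e_j)},
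\]
as one checks by comparing derivatives and jumps. Multiplying by $f_j(t-e_j)$ and summing gives
\begin{equation}\label{eq:IJ}
I(t)-J(t)=-\sum_{j}\int_{(e_j,t]}\frac{f_j(t-e_j)}{F_j(u-e_j)}\,dM_j(u).
\end{equation}
For fixed $t$ the integrands are predictable and bounded by $f_{\max}/(1-r)$. So $\E I(t)=\E J(t)$. The martingales $M_j$ have no common jumps, and therefore
\begin{equation}\label{eq:IJvar}
\|I(t)-J(t)\|^2=\E\sum_{e_j\le t}f_j(t-e_j)^2\int_0^{t-e_j}\frac{f_j(x)}{F_j(x)^2}\,dx\le\frac{f_{\max}}{1-r}\,\E J(t).
\end{equation}

\subsection*{Appendix A.2: Proof of Lemma~\ref{le:absence}}
We assign service times in the order in which services start. This is a classical device for stochastic comparisons; see \cite{Whitt}, and \cite{BE} for monotonicity results with impatient customers. Artificial jobs that keep servers busy are used in \cite{GG}.

\begin{proof}
Number the calls in order of arrival. Let $a_i$ be the arrival time of call $i$, and $d_i$ the time at which its patience expires.

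\medskip\noindent\emph{Step 1: comparison of service starts.}
Feed the calls to two stations, I and II, with capacities $c^{\rm I}\ge c^{\rm II}$. Station I also has $\chi\in\{0,1\}$ dummy jobs. A dummy starts at a fixed time regardless of capacity, ahead of any call starting at that time. It has an independent service time distributed as $B$, and it counts as being in service. It is not counted in $D_s^{\rm I}$.

In both stations, give the $k$th service to start the length $B_k$. The time and the owner of the $k$th start are determined by $B_1,\dots,B_{k-1}$, so each station keeps its law. Suppose that the $k$th start in II takes place at time $\tau_k$ and belongs to call $i_k$. Then $i_1<i_2<\cdots$. We claim:
\begin{quote}
The $k$th start in I takes place no later than $\tau_k$, and belongs to the dummy or to a call with index at most $i_k$.
\end{quote}
Assume this for all smaller $k$. In II, fewer than $c^{\rm II}(\tau_k)$ of the first $k-1$ services are in progress at time $\tau_k$. In I, the first $k-1$ services start no later and have the same lengths. So fewer than $c^{\rm I}(\tau_k)$ of them are in progress at time $\tau_k$. None of them belongs to call $i_k$, and $a_{i_k}\le\tau_k\le d_{i_k}$. Hence I makes its $k$th start by time $\tau_k$. That start cannot belong to a call with index above $i_k$, because call $i_k$ would then be waiting ahead of it. This proves the claim.

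\medskip\noindent\emph{Step 2: comparison of exits.}
By the claim, the $k$th service ends no later in I than in II. Thus
\begin{equation}\label{eq:cmps}
D_s^{\rm I}(t)\ge D_s^{\rm II}(t)-\chi .
\end{equation}
Next, let $j=i_k$ be the last call served in II that has $d_j\le t$. If there is none, put $j=k=0$. The $j-k$ calls among $1,\dots,j$ that are not served in II abandon before call $j$ starts, and hence by time $t$. Every call $i>j$ with $d_i\le t$ also abandons in II, by the choice of $j$. In I, the claim shows that at least $k-\chi$ of the calls $1,\dots,j$ are served. Therefore
\begin{equation}\label{eq:cmpa}
D_a^{\rm I}(t)\le j-k+\chi+\#\{i>j:d_i\le t\}=D_a^{\rm II}(t)+\chi .
\end{equation}

\medskip\noindent\emph{Step 3: covering the absence by dummy jobs.}
Let $g(c)$ denote either $\E D_s(t)$ or $-\E D_a(t)$ under capacity $c$. The function $g$ is bounded. By \eqref{eq:cmps} and \eqref{eq:cmpa} with $\chi=0$, it is nondecreasing in $c$. This gives the two lower bounds in the lemma. With $\chi=1$ and equal capacities we get, for every $c$ and $y$,
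\[
\E\,g\big(c-\one_{[y,y+B)}\big)\ge g(c)-1 .
\]
Let $S_k$ be the partial sums of a new sequence of independent copies of $B$. The last inequality shows that $g(c-\one_{[x,x+S_k)})+k$ is a submartingale. Stop it at $\sigma=\min\{k:S_k\ge v\}$, which has finite mean $U(v)$. By monotonicity and optional stopping,
\[
g\big(c-\one_{[x,x+v)}\big)\ge\E\,g\big(c-\one_{[x,x+S_\sigma)}\big)\ge g(c)-U(v).\qedhere
\]
\end{proof}

\subsection*{Appendix A.3: Proof of Theorem~\ref{th:general}}
Step 1 is the Clark--Ocone formula for Poisson processes (see \cite{LP}). We derive it path by path, so that it can be applied to arrivals that are not Poisson.

\begin{proof}
\noindent\emph{Step 1: a decomposition.}
Fix a deterministic rate $\ell$ and a time $t$, and let $Y$ be $D_a(t)$ or $D_s(t)$. Then $Y$ is a function of the list of marked arrivals in $[0,t]$, and is bounded by the length of that list. Let $\nu$ be the law of a mark $z=(\Psi,B)$. For a list $\omega$ of arrivals in $[0,u]$, let $V(u,\omega)$ be the mean of $Y$ when $\omega$ is followed by a marked Poisson process of rate $\ell$ on $(u,t]$. Conditioning on the first point of that process shows that $V(\cdot,\omega)$ is absolutely continuous, with
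\[
\partial_uV(u,\omega)=-\ell(u)\int\big[V(u,\omega+(u,z))-V(u,\omega)\big]\,\nu(dz).
\]
Let $\omega_u$ be the list of actual arrivals before time $u$. Put
\[
\xi(u,z)=V(u,\omega_u+(u,z))-V(u,\omega_u),\qquad\xi(u)=\int\xi(u,z)\,\nu(dz).
\]
Along the actual path, $V$ goes from $\E^\ell Y$ at time $0$ to $Y$ at time $t$. It jumps by $\xi(u,z)$ at an arrival and has derivative $-\ell(u)\xi(u)$ between arrivals. Hence
\begin{equation}\label{eq:CO}
Y-\E^\ell Y=\int_0^t\!\!\int\xi(u,z)\big[N(du,dz)-\Lambda(u)\,du\,\nu(dz)\big]+\int_0^t\xi(u)\big(\Lambda(u)-\ell(u)\big)\,du .
\end{equation}
The integrand $\xi$ is predictable. The same identity holds in a Poisson model with rate $\ell'$, with $\ell'$ in place of $\Lambda$.

\medskip\noindent\emph{Step 2: the integrand satisfies $|\xi(u,z)|\le U(B)$.}
A call starts service at the first time, from its arrival on, at which $s$ exceeds the number of earlier calls in service, unless its patience has expired before then. So the added call $(u,z)$ does not affect the calls in $\omega_u$. The calls arriving after $u$ see a station whose capacity $c$ is $s$ minus the number of calls of $\omega_u$ in service.

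If the added call is never served, it leaves $c$ unchanged and adds $0$ or $1$ to $Y$. If it is served, it adds $0$ or $1$ to $D_s(t)$ and lowers $c$ by one on an interval of length $B$. This interval is determined by $\omega_u$, $u$ and $z$. Condition on the arrival and patience times of the later calls and apply Lemma~\ref{le:absence}. Their mean contribution to $D_s(t)$ changes by an amount in $[-U(B),0]$, and their mean contribution to $D_a(t)$ by an amount in $[0,U(B)]$. Since $U\ge1$, the bound follows.

Lorden's inequality \cite{Lorden} says that the mean overshoot of a renewal process over any level is at most $\E B^2/\E B$. With Wald's identity it gives $U(v)\le v/\E B+m$. Thus $\|U(B)\|\le\sqrt m+m\le2m$, and
\begin{equation}\label{eq:xi}
\int\xi(u,z)^2\,\nu(dz)\le4m^2,\qquad|\xi(u)|\le2m .
\end{equation}

\medskip\noindent\emph{Step 3: existence and uniqueness.}
By Fubini's theorem,
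\begin{equation}\label{eq:parts}
J(t)=\int_{[0,t]}D_a(t-y)\,df_{RD}(y)+\int_{[0,t]}D_s(t-y)\,df_{RC}(y),
\end{equation}
where the signed measures include the jumps at $0$. Take expectations of \eqref{eq:CO} in the Poisson model with rate $\ell'$, and use \eqref{eq:xi} and \eqref{eq:parts}. This gives
\[
|\E^{\ell'}J(t)-\E^\ell J(t)|\le2m\kappa\int_0^t|\ell'(u)-\ell(u)|\,du .
\]
So Picard iteration for \eqref{eq:fixed} converges locally uniformly, and the solution is unique by Gronwall's inequality. Clearly $\bL\ge\lambda_0$.

\medskip\noindent\emph{Step 4: proof of (i).}
Take $\ell=\bL$ in \eqref{eq:CO}. The martingale isometry, \eqref{eq:xi} and \eqref{eq:EN} give
\[
\|Y-\bE Y\|\le2m\sqrt{\frac{\lambda_1t}{1-r}}+2m\int_0^t\|\Delta(u)\|\,du .
\]
The right side increases in $t$. By \eqref{eq:parts} and Minkowski's inequality, $\|J(t)-\bE J(t)\|$ is at most $\kappa$ times this right side. The densities vanish at $\pm\infty$, so $f_{\max}\le\kappa/2$. Then \eqref{eq:IJvar} and \eqref{eq:EN} give $\|I(t)-J(t)\|\le\kappa\sqrt{\lambda_1t}/(2(1-r))$. By \eqref{eq:split},
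\[
\|\Delta(t)\|\le\frac{3m\kappa\sqrt{\lambda_1t}}{1-r}+2m\kappa\int_0^t\|\Delta(u)\|\,du .
\]
Gronwall's inequality yields (i).

\medskip\noindent\emph{Step 5: proof of (ii)--(iv).}
Let $\hat\Lambda$ be the intensity of the arrivals in the window with respect to their own marked history. It is a conditional expectation of $\Lambda$. The marks have law $\nu$ in both models, so the likelihood ratio formula for point processes \cite[Chapters VI and VIII]{Bremaud} reads
\[
\log\frac{dP}{d\bar P}=\int_t^{t+L}\log(\hat\Lambda/\bL)\,dN-\int_t^{t+L}(\hat\Lambda-\bL)\,du .
\]
Take expectations, and use $x\log x-x+1\le(x-1)^2$ and Jensen's inequality:
\[
H(P\,|\,\bar P)=\E\int_t^{t+L}\Big(\hat\Lambda\log\frac{\hat\Lambda}{\bL}-\hat\Lambda+\bL\Big)du\le\int_t^{t+L}\frac{\|\Delta(u)\|^2}{\lambda_0}\,du .
\]
Now (ii) follows from (i) and Pinsker's inequality $\dtv\le\sqrt{H/2}$.

By \eqref{eq:CO}, \eqref{eq:xi} and (i),
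\[
|\E D_a(T)-\bE D_a(T)|\le2mTC_0\sqrt{\kappa\lambda_1},\qquad|\E N(T)-\bE N(T)|\le TC_0\sqrt{\kappa\lambda_1}.
\]
Since $\E N(T)\ge\lambda_0T$, $\overline{\AP}(T)\le1$ and $2m+1\le3m$, this gives (iii).

Finally, take the window $(0,T]$. Restricting both laws to $\{A,A^c\}$ cannot increase their relative entropy, so $H(P\,|\,\bar P)\ge\p(A)\log(1/\bp(A))-\log2$. This gives (iv).
\end{proof}

\subsection*{Appendix A.4: Proof of Theorem~\ref{th:erlang}}
Below, $C$ denotes constants with the dependence stated in the theorem, and $\nabla h(x)=h(x+1)-h(x)$. Step 4 adapts the semigroup proof of the reverse Poincar\'e inequality; see \cite{BGL}.

\begin{proof}
\noindent\emph{Step 1: a decomposition.}
Fix $t$, a Lipschitz function $\psi$ and bounded functions $g_a,g_s$. Let
\[
Y=\psi(Z(t))+\int_0^tg_a\,dD_a+\int_0^tg_s\,dD_s .
\]
For a deterministic rate $\ell$, let $V(u,x)$ be the $\E^\ell$-mean of the same expression with the integrals taken over $(u,t]$, given $Z(u)=x$. The backward equation for $V$ gives
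\begin{equation}\label{eq:dynkin}
Y-\E^\ell Y=M(t)+\int_0^t\nabla V(u,Z(u))\big(\Lambda(u)-\ell(u)\big)\,du .
\end{equation}
Here $M$ is the martingale obtained by integrating
\[
\nabla V(u,Z(u-)),\qquad g_a(u)-\nabla V(u,Z(u-)-1),\qquad g_s(u)-\nabla V(u,Z(u-)-1)
\]
against the compensated versions of $N$, $D_a$ and $D_s$, respectively. The identity also holds in a Poisson model with rate $\ell'$, with $\ell'$ in place of $\Lambda$.

To compute $\nabla V$, start two Poisson models at time $u$, from $x$ and from $x+1$. Give them the same arrivals and exits, except for one additional exit in the upper model, after which they coincide. Let $Z$ be the lower one. The additional exit is a completion at rate $\mu$ while $Z<s$, and an abandonment at rate $\theta$ while $Z\ge s$. Denote its time by $\eta$ and its type by $\iota\in\{a,s\}$. Given the whole path of $Z$, the probability of $\{\eta>y\}$ is at most $e^{-(y-u)}$. Moreover,
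\begin{equation}\label{eq:grad}
\nabla V(u,x)=\E^\ell_{u,x}\big[\one\{\eta>t\}\nabla\psi(Z(t))+\one\{\eta\le t\}g_\iota(\eta)\big].
\end{equation}

\medskip\noindent\emph{Step 2: stability of the feedback loop.}
Choose $\beta\in(0,1]$ such that $r':=(r+\beta b)(1+4\beta)<1$, and let $w(x)=(1+\beta\varepsilon x)^2$. Then $w(x+y)\le w(x)w(y)$ and $\varepsilon\int_0^\infty dx/w(x)=1/\beta$. Call a kernel $K(t,u)$, $0\le u\le t$, \emph{admissible} if
\begin{equation}\label{eq:adm}
0\le K(t,u)\le\frac{5b\varepsilon}{w(t-u)},\qquad\int_u^\infty K(t,u)\,w(t-u)\,dt\le r' .
\end{equation}

Let $k^\ell(t,u,x)$ be $\nabla V(u,x)$ for $Y=J(t)$. By \eqref{eq:grad}, it is the mean of $f(t-\eta)$, where $f$ is $f_{RD}$ or $f_{RC}$ according to $\iota$. The law of $(\eta,\iota)$ does not depend on $t$. By \eqref{eq:tail}, both densities satisfy $fw\le b\varepsilon$ and
\[
\int_0^\infty fw\le r+\beta b\int_0^\infty\frac{2y+y^2}{(1+y)^4}\,dy\le r+\beta b .
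\]
Also $w(t-u)\le w(t-\eta)w(\eta-u)$ on $\{\eta\le t\}$, and the mean of $w(\eta-u)$ is at most $1+2\beta+2\beta^2\le1+4\beta\le5$. So $k^\ell(t,u,x)$ satisfies \eqref{eq:adm} for every $u$ and $x$. Consequently $k^\ell(t,u,Z(u))$ is admissible on every path. So is any average of $k^\ell(t,u,x)$ over $x$ with weights that depend only on $u$.

We claim that if $K$ is admissible, $y$ is locally integrable and $y(t)=e(t)+\int_0^tK(t,u)y(u)\,du$ for all $t$, then
\begin{equation}\label{eq:volterra}
|y(t)|\le|e(t)|+\frac{5b\varepsilon}{1-r'}\int_0^t\frac{|e(u)|}{w(t-u)}\,du .
\end{equation}
Indeed, $1/w(t-v)\le w(v-u)/w(t-u)$ for $u\le v\le t$. By Fubini's theorem and \eqref{eq:adm},
\[
\int_0^t\frac{|y(v)|}{w(t-v)}\,dv\le\int_0^t\frac{|e(v)|}{w(t-v)}\,dv+r'\int_0^t\frac{|y(u)|}{w(t-u)}\,du .
\]
Solve for the left side, and insert the result in the equation for $y(t)$ using the first bound in \eqref{eq:adm}. This proves \eqref{eq:volterra}. For random $K$ and $e$, Minkowski's inequality then gives $\sup_t\|y(t)\|\le C\sup_t\|e(t)\|$.

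\medskip\noindent\emph{Step 3: fluctuations of the arrival rate.}
By \eqref{eq:dynkin} and \eqref{eq:adm}, $|\E^{\ell'}J(t)-\E^\ell J(t)|\le5b\varepsilon\int_0^t|\ell'-\ell|$. Existence and uniqueness of $\bL$ follow as in Appendix A.3.

Take $Y=J(t)$ and $\ell=0$ in \eqref{eq:dynkin}. Since $\E I(t)=\E J(t)$ and $\E^0J(t)=0$,
\[
\E\Lambda(t)=\lambda(t)+\int_0^t\frac{\E[k^0(t,u,Z(u))\Lambda(u)]}{\E\Lambda(u)}\;\E\Lambda(u)\,du .
\]
The kernel is admissible, so $\E\Lambda(t)\le C\lambda_1$. The same argument in the Poisson model gives $\bL(t)\le C\lambda_1$. The total exit rate lies between $Z$ and $\max\{\mu,\theta\}Z$. Hence $\E Z(t)\le C\lambda_1$, and
\begin{equation}\label{eq:rates}
\text{the mean intensity of }N+D_a+D_s\text{ is at most }C\lambda_1\text{ at all times.}
\end{equation}

From now on take $\ell=\bL$ and write $k=k^{\bL}$. Equations \eqref{eq:split}, \eqref{eq:IJ} and \eqref{eq:dynkin} give
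\begin{equation}\label{eq:key}
\Delta(t)=W_t(t)+\int_0^tk(t,u,Z(u))\,\Delta(u)\,du ,
\end{equation}
where $W_t(u)$, $u\le t$, is the sum of the martingale in \eqref{eq:IJ} and the martingale $M$ for $Y=J(t)$. It is a compensated sum of jumps. It jumps only at arrivals and exits, by at most $C\varepsilon$. By \eqref{eq:IJvar}, the first martingale has second moment at most $C\varepsilon\lambda_1$. The integrands of the second are bounded by $C\varepsilon/w(t-u)$, so by \eqref{eq:rates} it obeys the same bound. Applying Step 2 to \eqref{eq:key}, we obtain
\begin{equation}\label{eq:L2}
\|\Delta(t)\|\le C\sqrt{\varepsilon\lambda_1}.
\end{equation}

\medskip\noindent\emph{Step 4: smoothing.}
Let $Y=\psi(Z(t))$ with $0\le\psi\le1$. For $u\le y\le t$, the coupling of Step 1 gives $\nabla V(u,x)=\bE_{u,x}[\one\{\eta>y\}\nabla V(y,Z(y))]$. Conditioning on the path of $Z$, we get
\[
e^{2(y-u)}\,(\nabla V(u,x))^2\le\bE_{u,x}\big[(\nabla V(y,Z(y)))^2\big].
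\]
In the Poisson model started from $x$ at time $u$, the variance of $Y$ is the second moment of the martingale in \eqref{eq:dynkin}, and it is at most $1/4$. Keeping only the contribution of arrivals,
\[
\frac14\ge\int_u^t\bL(y)\,\bE_{u,x}\big[(\nabla V(y,Z(y)))^2\big]\,dy\ge\frac{\lambda_0}{2}\big(e^{2(t-u)}-1\big)\,(\nabla V(u,x))^2 .
\]
Thus
\begin{equation}\label{eq:smooth}
|\nabla V(u,x)|\le C\lambda_1^{-1/2}\rho(t-u),\qquad\rho(y):=(e^{2y}-1)^{-1/2}.
\end{equation}
The function $\rho$ is integrable on $(0,\infty)$. So is
\[
\rho_1(y):=\Big(\int_y^\infty\rho^2\Big)^{1/2}=\Big(-\tfrac12\log(1-e^{-2y})\Big)^{1/2}.
\]

\medskip\noindent\emph{Step 5: the queue is nearly uncorrelated with $\Delta$.}
We show that for all $t$ and all $\psi$ with values in $[0,1]$,
\begin{equation}\label{eq:decor}
\big|\E\big[\big(\psi(Z(t))-\bE\psi(Z(t))\big)\Delta(t)\big]\big|\le C\varepsilon\sqrt{\lambda_1}.
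\end{equation}
Use \eqref{eq:dynkin} for $Y=\psi(Z(t))$. By \eqref{eq:smooth} and \eqref{eq:L2}, its integral term has norm at most $C\sqrt\varepsilon$. By Cauchy--Schwarz, that term contributes at most $C\varepsilon\sqrt{\lambda_1}$.

It remains to bound $\E[M(t)\Delta(t)]$, for which we insert \eqref{eq:key}. The martingale $M$ is square integrable, because its integrands are bounded by $1$. The mean of $M(t)W_t(t)$ is the mean sum of the products of simultaneous jumps. By \eqref{eq:smooth} and \eqref{eq:rates},
\[
|\E[M(t)W_t(t)]|\le C\int_0^t\lambda_1^{-1/2}\rho(t-u)\cdot\varepsilon\cdot\lambda_1\,du\le C\varepsilon\sqrt{\lambda_1}.
\]
In the other term, $k(t,u,Z(u))\Delta(u)$ is known at time $u$, so $M(t)$ can be replaced by $M(u)$. By \eqref{eq:smooth} and \eqref{eq:rates}, $\|M(u)\|\le C\rho_1(t-u)$. Therefore
\[
\int_0^t\big|\E[M(u)\,k(t,u,Z(u))\,\Delta(u)]\big|\,du\le C\varepsilon\sqrt{\varepsilon\lambda_1}\int_0^\infty\rho_1\le C\varepsilon\sqrt{\lambda_1}.
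\]
This proves \eqref{eq:decor}.

\medskip\noindent\emph{Step 6: conclusion.}
Take expectations in \eqref{eq:key}. At each time $u$, apply \eqref{eq:decor} to the function $k(t,u,\cdot)\,w(t-u)/(5b\varepsilon)$. This yields
\[
\E\Delta(t)=e(t)+\int_0^t\bE\big[k(t,u,Z(u))\big]\,\E\Delta(u)\,du,\qquad|e(t)|\le C\varepsilon\sqrt{\lambda_1}.
\]
The kernel is admissible, so $|\E\Delta(t)|\le C\varepsilon\sqrt{\lambda_1}$. Together with \eqref{eq:L2}, this is (i). Combining it with \eqref{eq:decor} gives, for every bounded $h$ and every $u$,
\begin{equation}\label{eq:weak}
|\E[h(Z(u))\Delta(u)]|\le C\varepsilon\sqrt{\lambda_1}\,\sup|h| .
\end{equation}

By \eqref{eq:dynkin},
\begin{equation}\label{eq:last}
\E\psi(Z(t))-\bE\psi(Z(t))=\int_0^t\E\big[\nabla V(u,Z(u))\Delta(u)\big]\,du .
\end{equation}
For $0\le\psi\le1$, \eqref{eq:weak} and \eqref{eq:smooth} bound the absolute value of the right side by $C\varepsilon\int_0^\infty\rho$. This is (ii).

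For the service level, write $\Lambda=\bL+\Delta$ and use (ii) and \eqref{eq:decor}:
\[
|\SL(t)-\overline{\SL}(t)|=\frac{\big|\E\big[\Lambda(t)\big(\psi_t(Z(t))-\bE\psi_t(Z(t))\big)\big]\big|}{\E\Lambda(t)}\le\frac{C\varepsilon\lambda_1+C\varepsilon\sqrt{\lambda_1}}{\lambda_0}\le C\varepsilon .
\]
Finally, take $\psi(x)=\theta(x-s(t))^+$. By \eqref{eq:grad}, $|\nabla V(u,x)|\le\theta e^{-(t-u)}$. By \eqref{eq:last} and \eqref{eq:weak}, the mean abandonment rates of the two models differ by at most $C\varepsilon\sqrt{\lambda_1}$ at every time. By (i), so do their mean arrival rates. Integrating over $[0,t]$ and using $\E N(t)\ge\lambda_0t$ and $\overline{\AP}(t)\le1$ completes (iii).
\end{proof}

\subsection*{Appendix A.5: Proofs of Corollary~\ref{co:stat} and Propositions~\ref{pr:sharp} and~\ref{pr:fluid}}
\begin{proof}[Proof of Corollary~\ref{co:stat}]
The law $\pi_\ell$ is stochastically increasing in $\ell$. Hence the abandonment rate $\alpha(\ell)$ and the completion rate $\ell-\alpha(\ell)$ are both nondecreasing. The right side of \eqref{eq:cohen} is therefore a contraction of $[0,\infty)$ with constant $r$, and it has a unique fixed point.

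Apply \eqref{eq:dynkin} in the Poisson model with rate $\bL$, with $Y=J(t)$ and $\ell\equiv\Lambda^*$, and take expectations. This shows that $y=\bL-\Lambda^*$ solves $y(t)=e(t)+\int_0^tK(t,u)y(u)\,du$, where $K$ is admissible and
\[
e(t)=\lambda+\E^{\Lambda^*}J(t)-\Lambda^* .
\]
The mean exit rates of the Erlang A queue are bounded and converge to their stationary values. So $e$ is bounded, and $e(t)\to0$ by \eqref{eq:cohen}. Then \eqref{eq:volterra} gives $y(t)\to0$.

For $0\le\psi\le1$, \eqref{eq:dynkin} and \eqref{eq:grad} give
\[
|\bE\psi(Z(t))-\E^{\Lambda^*}\psi(Z(t))|\le\int_0^te^{-(t-u)}|y(u)|\,du\to0 .
\]
Hence $\dtv(\bar Z(t),\pi_{\Lambda^*})\to0$, and Theorem~\ref{th:erlang}(ii) finishes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:sharp}]
The number of calls present and the number of callers who will redial form the Markovian retrial model of \cite{MMR,MMRSR}. Its fluid limit solves
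\[
z_1'=2+\varepsilon z_2-z_1,\qquad z_2'=\tfrac12(z_1-1)^+-\varepsilon z_2,\qquad z(0)=0 .
\]
Since $z_1'\ge1$ while $z_1\le1$, the path crosses level $1$ once and then stays above it.

We use the diffusion limit theorem of \cite{MMR,MMRSR}. If $\{t:z_1(t)=1\}$ has measure zero, then the state at time $t$, centered at $nz(t)$ and divided by $\sqrt n$, converges to a centered Gaussian vector. Its covariance solves $\Sigma'=A\Sigma+\Sigma A^{T}+Q$. Here $A$ is the Jacobian of the drift, and $Q$ is the sum, over all transitions, of the fluid rate times the outer product of the jump with itself.

After the crossing,
\[
A=\begin{pmatrix}-1&\varepsilon\\ 1/2&-\varepsilon\end{pmatrix},
\]
which has negative trace and positive determinant. Therefore
\[
z(t)\to(3,1/\varepsilon),\qquad Q(t)\to\begin{pmatrix}6&-2\\-2&2\end{pmatrix},
\]
and $\Sigma(t)$ tends to the solution of $A\Sigma+\Sigma A^T+Q(\infty)=0$. That solution has $\Sigma_{12}=1/(1+\varepsilon)$ and $\Sigma_{11}=3+\varepsilon/(1+\varepsilon)\ge3(1+\varepsilon/6)$. So $\Sigma_{11}(t)\ge(1+\varepsilon/7)z_1(t)$ for all large $t$. Fix such a $t$.

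Since $\mu=\theta$, every $Z^\ell(t)$ has a Poisson distribution. Consider any sequence of Poisson laws, with means $\nu_n$. Along a subsequence on which $\nu_n/n$ stays away from $z_1(t)$, the distance to $Z(t)$ tends to $1$. Along a subsequence on which $\nu_n/n\to z_1(t)$, consider the interval with center $\nu_n$ and half-width $\sqrt{nz_1(t)}$. Its Poisson probability tends to $2\Phi(1)-1$. Among intervals of a given length, a centered normal law gives most mass to the symmetric one. So the probability that $Z(t)$ lies in our interval is at most $2\Phi((1+\varepsilon/7)^{-1/2})-1+o(1)$. The difference is asymptotically at least
\[
2\phi(1)\big(1-(1+\varepsilon/7)^{-1/2}\big)\ge2\phi(1)\big(1-\sqrt{7/8}\big)\,\varepsilon\ge\varepsilon/40 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:fluid}]
Here $\pi_\ell$ is the Poisson law with mean $\ell$. Write $\Lambda^*=n+y_n\sqrt n$ and $G_n(y)=\alpha(n+y\sqrt n)/\sqrt n$. Equation \eqref{eq:cohen} becomes
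\[
(1-q)y_n-(p-q)G_n(y_n)=0 .
\]
By the central limit theorem and uniform integrability, $G_n\to G$ pointwise. The functions $G_n$ and $G$ have slopes in $[0,1]$. So $(1-q)y-(p-q)G_n(y)$ and its limit increase with slope at least $1-r$. It follows that the limit has a unique root $y^*$ and that $y_n\to y^*$. Since $G(0)>0$ and $p\ne q$, we have $y^*\ne0$. Thus $\pi_{\Lambda^*}([n,\infty))\to\Phi(y^*)$, and Corollary~\ref{co:stat} gives the first assertion.

At this load the stationary fluid model has all agents busy, no queue and no redials. Its total arrival rate is $\lambda+qn=n$, and $\pi_n([n,\infty))\to1/2$.
\end{proof}

\end{document}
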